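# NEARLY DOUBLED CONVERGENCE EXPONENTS FOR KACZMARZ ALGORITHMS ON ILL-CONDITIONED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For consistent linear systems, He, Wang, and Qin proved the convergence factor $1-\lambda_{\min}/\alpha_F(A)$ for a non-repeating randomized Kaczmarz algorithm and for the greedy Kaczmarz algorithm. We improve both results. For the randomized algorithm, we give upper and lower estimates that agree to first order when $\lambda_{\min}$ is small relative to every squared row norm. Our main result concerns greedy selection, for which the factor $1-\sigma^2$ is known, where $\sigma$ is a Hoffman-type constant. We construct a deterministic selection rule with factor $1-(2-26\varepsilon)\sigma^2$ on every system of $m$ equations with $\sigma^2\le c\,\varepsilon^9/(m\ln^2(m/\varepsilon))$, where $\varepsilon$ is a small parameter and $c$ is an absolute constant. Each iteration is one orthogonal projection, and no spectral information is needed. An example shows that the greedy algorithm itself admits no such estimate.

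**Keywords.** Convergence rate; Greedy Kaczmarz algorithm; Hoffman constant; Multiplicative weights; Randomized Kaczmarz algorithm.

## 1. Introduction

We study a consistent linear system
$$Ax=b, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has nonzero rows $A_1,\dots,A_m$ and rank at least two. The following notation is used.

- $\mathscr R$ is the span of $A_1^\top,\dots,A_m^\top$, and $x^\dagger\in\mathscr R$ is the solution of least norm.
- $P_i$ is the orthogonal projection onto $\{x: A_ix=b_i\}$.
- $a_i=A_i^\top/\|A_i\|$, and $\bar A$ is the matrix with rows $a_i^\top$.
- $r(x)=\bar A(x-x^\dagger)$ is the normalized residual, with entries $(A_ix-b_i)/\|A_i\|$.
- $\lambda_{\min}$ is the least positive eigenvalue of $A^\top A$, and $\kappa=\min\{1,\lambda_{\min}/\min_i\|A_i\|^2\}$.
- $\alpha_F(A)=\|A\|_F^2-\min_i\|A_i\|^2$ and $\beta_F(A)=\|A\|_F^2-\sum_i\|A_i\|^4/\|A\|_F^2$.
- $\sigma=\min\{\|\bar Ax\|_\infty: x\in\mathscr R,\ \|x\|=1\}$.

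A Kaczmarz algorithm [4] takes $x^0\in\mathscr R$ and sets $x^{k+1}=P_{i_k}x^k$. We write $e^k=x^k-x^\dagger$ and $E_k=\|e^k\|^2$. In an estimate of the form $E_k\le C(1-\eta)^kE_0$, we call $\eta$ the *exponent*.

In 2009, Strohmer and Vershynin [12] drew the indices independently, with probabilities $\|A_i\|^2/\|A\|_F^2$, and obtained the exponent $\lambda_{\min}/\|A\|_F^2$ in expectation. In 2022, He, Wang, and Qin [2] analyzed two other rules. The modified randomized Kaczmarz (MRK) algorithm uses the same probabilities conditioned on $i_k\ne i_{k-1}$. The greedy Kaczmarz (GK) algorithm chooses $i_k$ to maximize $|r_i(x^k)|$.

**Theorem 1.1.** ([2, Theorems 3.1 and 4.2]) *The GK algorithm satisfies*
$$E_{k+1}\le\Big(1-\frac{\lambda_{\min}}{\alpha_F(A)}\Big)^k\Big(1-\frac{\lambda_{\min}}{\|A\|_F^2}\Big)E_0,\qquad k\ge0, \tag{1.2}$$
*and the MRK algorithm satisfies the same estimate in expectation.*

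Yaniv et al. [14, Corollary 3.5] also gave the one-step estimate behind the MRK bound. For the GK algorithm, Nutini et al. [10] proved
$$E_{k+1}\le(1-\sigma^2)E_k,\qquad \sigma^2\ge\lambda_{\min}/\|A\|_F^2. \tag{1.3}$$
This can be much stronger than (1.2). For uniform sampling of linearly independent unit rows, the coordinate descent analysis of Nesterov [9] and Lu and Xiao [8, Theorem 1] gives the exponent $2\lambda_{\min}/(m(1+\lambda_{\min}))$. Thus randomization gains a factor of almost two on ill-conditioned systems, while greedy selection gains the better constant $\sigma^2$. We know of no earlier selection rule that is guaranteed to have both advantages.

In Section 3, we show that the true exponent of the MRK algorithm is $(2+O(\kappa))\lambda_{\min}/\beta_F(A)$ as $\kappa\to0$. Here $\beta_F(A)\le\alpha_F(A)$, and the ratio of these constants is unbounded. Section 4 contains the main result, a deterministic rule with exponent $(2-26\varepsilon)\sigma^2$ whenever $m\sigma^2\ln^2(m/\varepsilon)\le\varepsilon^9/16000$. A safeguarded version also retains the exponent $\sigma^2$ on every system. Section 5 shows that the GK algorithm cannot attain the new bound, and that sampling from any fixed distribution can fall short of it by an arbitrarily large factor.

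These comparisons are among successive projection methods. Momentum methods such as [7] lie outside this class and can be much faster on ill-conditioned systems.

## 2. Preliminaries

Put $Q_i=I-a_ia_i^\top$ and $\phi_k=r_{i_k}(x^k)$. For every selection rule, $e^k\in\mathscr R$ and
$$e^{k+1}=Q_{i_k}e^k=e^k-\phi_ka_{i_k},\qquad E_{k+1}=E_k-\phi_k^2. \tag{2.1}$$
We write $\circ$ for the entrywise product, $\mathbf 1_i$ for the $i$th coordinate vector of $\mathbb R^m$, and $\|y\|_w^2=\sum_iw_iy_i^2$.

The first lemma adapts the Lyapunov function of [8, 9] to weighted rows.

**Lemma 2.1.** *Let $0\le\theta\le1/(1+\kappa)$ and $\gamma=(1+\theta(1-\kappa))\lambda_{\min}$. Suppose that $v_j\ge\|A_j\|^2$ for all $j$. Then there is a quadratic form $V$ on $\mathscr R$ such that*
$$(1-\theta)\|e\|^2\le V(e)\le\|e\|^2,\qquad \sum_jv_jV(Q_je)\le\Big(\sum_jv_j-\gamma\Big)V(e).$$

*Proof.* Regard $M=\sum_jv_ja_ja_j^\top$ as an operator on $\mathscr R$. Since $M\succeq\lambda_{\min}I$ and $M\succeq v_ja_ja_j^\top$, we have $\lambda_{\min}\langle a_j,M^{-1}a_j\rangle\le\kappa$. The form
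$$V(e)=(1-\theta)\|e\|^2+\theta\lambda_{\min}\langle e,M^{-1}e\rangle$$
satisfies the first assertion. With $c_j=\langle a_j,e\rangle$, expansion gives
$$V(e)-V(Q_je)\ge(1-\theta-\theta\kappa)c_j^2+2\theta\lambda_{\min}c_j\langle a_j,M^{-1}e\rangle .$$
Multiply by $v_j$ and sum. The right side becomes
$$(1-\theta-\theta\kappa)\langle e,Me\rangle+2\theta\lambda_{\min}\|e\|^2\ge\gamma\|e\|^2\ge\gamma V(e).\qquad\square$$

**Lemma 2.2.** *If $0\le w_1\le\dots\le w_q$ and $y_1,\dots,y_q\in\mathbb R$, then*
$$\sum_{t=1}^q\Big(2y_t\sum_{l<t}w_ly_l+w_ty_t^2\Big)\ge w_1\Big(\sum_{t=1}^qy_t\Big)^2.$$

*Proof.* With $w_0=0$, the left side equals
$$\sum_{l,t}w_{\min\{l,t\}}y_ly_t=\sum_{j=1}^q(w_j-w_{j-1})\Big(\sum_{t\ge j}y_t\Big)^2.$$
All terms of the last sum are nonnegative, and we keep the first. $\square$

## 3. Convergence Rate of the Modified Randomized Kaczmarz Algorithm

In this section, write $d_i=\|A_i\|^2$, $F=\|A\|_F^2$, $\lambda=\lambda_{\min}$, $\alpha=\alpha_F(A)$, and $\beta=\beta_F(A)$. Since $\beta=\sum_id_i(F-d_i)/F$, we have $\min_id_i\le\beta\le\alpha$.

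**Theorem 3.1.** *Let $\theta$ and $\gamma$ be as in Lemma 2.1. For every $x^0\in\mathscr R$ and $k\ge0$, the MRK algorithm satisfies*
$$\mathbb E[E_{k+1}]\le\frac1{1-\theta}\Big(1-\frac{\gamma}{\min\{\alpha,\beta+\gamma\}}\Big)^kE_0. \tag{3.1}$$
*If $2\lambda\le\beta$ and $e^0$ is an eigenvector of $A^\top A$ for $\lambda$, then*
$$\mathbb E[E_{k+1}]\ge\frac{\beta-\lambda}{\alpha}\Big(1-\frac{\lambda}{\beta-\lambda}\Big)^{2k}E_0. \tag{3.2}$$

*Proof.* Let $\psi_j\ge1$. Apply Lemma 2.1 with $v_j=\psi_jd_j$, and put $C=\sum_jv_j-\gamma$. Then $\mathbb E[\psi_{i_0}V(e^1)]\le(C/F)V(e^0)$. For $k\ge1$ and $i=i_{k-1}$, we have $Q_ie^k=e^k$, so
$$\mathbb E\big[\psi_{i_k}V(e^{k+1})\mid i_0,\dots,i_{k-1}\big]\le\frac{C-\psi_id_i}{F-d_i}V(e^k). \tag{3.3}$$

First take $\psi_j=1$. Then $C=F-\gamma$, and the coefficient in (3.3) is at most $1-\gamma/\alpha$. This number is nonnegative, because Lemma 2.1 applied to a nonzero $e\in\mathscr R$ orthogonal to $a_i$ gives $\gamma\le F-d_i$.

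Next take
$$\delta=\frac{\gamma}{\beta+\gamma},\qquad \psi_j=\frac{F}{F-\delta(F-d_j)}\in\Big[1,\frac1{1-\delta}\Big].$$
Then
$$\sum_jv_j-F=\frac\delta F\sum_j\psi_jd_j(F-d_j)\le\frac{\delta\beta}{1-\delta}=\gamma .$$
Hence $C\le F$, and the coefficient in (3.3) is at most $(F-\psi_id_i)/(F-d_i)=(1-\delta)\psi_i$. Iterating (3.3) for each of the two choices, and using $\psi_jV(e)\ge(1-\theta)\|e\|^2$, proves (3.1).

For (3.2), assume that $\|e^0\|=1$. The index chain is reversible, with stationary law $\pi_i=d_i(F-d_i)/(F\beta)$. Consider the space of families $f=(f_i)$ with $f_i\in\mathscr R$ and $Q_if_i=f_i$, with inner product $\sum_i\pi_i\langle f_i,g_i\rangle$. Define
$$(\mathcal Mf)_j=Q_j\sum_{i\ne j}\frac{d_i}{F-d_j}f_i .$$
This operator is self-adjoint, since $\langle\mathcal Mf,g\rangle=\sum_{i\ne j}d_id_j\langle f_i,g_j\rangle/(F\beta)$.

Take $f_i=Q_ie^0=e^0-z_i$, where $z_i=\langle a_i,e^0\rangle a_i$. From $\sum_id_i\|z_i\|^2=\lambda$ we obtain $\|f\|^2\ge1-\lambda/\beta$ and
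$$\|f\|^2-\langle\mathcal Mf,f\rangle=\frac1{2F\beta}\sum_{i,j}d_id_j\|z_i-z_j\|^2\le\frac\lambda\beta .$$
If $i_0$ had law $\pi$, induction would give $\mathbb E_\pi[e^{k+1}\mid i_k=j]=(\mathcal M^kf)_j$. Jensen's inequality, applied to this conditional expectation and then to the spectral measure of $\mathcal M$, yields
$$\mathbb E_\pi[E_{k+1}]\ge\|\mathcal M^kf\|^2\ge\|f\|^2\Big(\frac{\langle\mathcal Mf,f\rangle}{\|f\|^2}\Big)^{2k}\ge\Big(1-\frac\lambda\beta\Big)\Big(1-\frac\lambda{\beta-\lambda}\Big)^{2k}.$$
The actual law of $i_0$ satisfies $d_i/F\ge(\beta/\alpha)\pi_i$, and (3.2) follows. $\square$

**Remark 3.2.** The exponent in (3.1) is never smaller than that in (1.2). Let $\rho=\sup_{x^0}\limsup_k\mathbb E[E_k]^{1/k}$. If $\kappa\le1/2$, then $\lambda\le\kappa\beta$, and Theorem 3.1 with $\theta=1/(1+\kappa)$ gives
$$\frac1{1+3\kappa}\cdot\frac{2\lambda}\beta\le1-\rho\le\frac1{1-\kappa}\cdot\frac{2\lambda}\beta .$$
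Moreover, $\beta\le2(F-\max_id_i)$ and $\alpha\ge\max_id_i$. The gain over (1.2) is therefore unbounded when one row dominates. For a lower bound analogous to (3.2) under independent uniform sampling, see [5, Theorem 3.1].

## 4. A Reweighted Greedy Kaczmarz Algorithm

We begin with the motivation. The GK algorithm can spend all its projections moving back and forth between two hyperplanes. To prevent this, we attach weights $w_i$ to the rows and make the accumulated step along $a_i$ follow the accumulated value of $w_ir_i$. The discrepancy is stored in a vector $h$, which enters the greedy criterion. This device comes from herding [13] and error feedback [11].

Over a stage of $T$ iterations, the squared error then falls by nearly $2T\|\bar r\|_p^2$ or more, where $\bar r$ is the mean residual and $p$ is the initial weight vector. Between stages, $p$ is adjusted to favor the large entries of $\bar r$. This is a damped form of Lawson's reweighting [6], and we analyze it by the multiplicative weights argument [1] with uniform mixing [3]. The weights also grow within a stage, which keeps every entry of $\bar r$ under control.

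Fix $\varepsilon$ such that $1/\varepsilon$ is an integer and $1/\varepsilon\ge30$. Set
$$T=\frac{400m}{\varepsilon^5},\qquad K=\sqrt{\frac{\ln(m/\varepsilon)}{\varepsilon}},\qquad \xi=\frac{\varepsilon}{3K},\qquad \Gamma=\frac{16000\,m\ln^2(m/\varepsilon)}{\varepsilon^8}.$$
Note that $K\ge\sqrt{30\ln60}>11$.

---

**Algorithm 4.1** Reweighted Greedy Kaczmarz Algorithm

**Input:** $A$, $b$, $\varepsilon$, and $\ell$. **Output:** $x^\ell$.

**Step 0:** Take $x^0\in\mathscr R$ and compute $x^1$ by one GK step. Set $k=1$ and $p_i=(1-\varepsilon)/m$ for all $i$.

**repeat** (Steps 1–3 form one *stage*)

**Step 1:** Set $w=p$, $h=0$, $\bar r=0$, and $\Delta=0$.

**Step 2:** Perform the following $T$ times.

- Put $r=r(x^k)$. Stop if $r=0$ or $k=\ell$.
- Put $g=h+w\circ r$. Select $i_k$ maximizing $r_i^2+2g_ir_i$, and set $x^{k+1}=P_{i_k}x^k$.
- Update
$$h\leftarrow g-r_{i_k}\mathbf 1_{i_k},\quad w\leftarrow w+\frac\varepsilon T\,\frac{w\circ r\circ r}{\|r\|_w^2},\quad \bar r\leftarrow\bar r+\frac rT,\quad \Delta\leftarrow\Delta+r_{i_k}^2,\quad k\leftarrow k+1.$$

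**Step 3:** Put $\mu=\sqrt{\Delta/(2T)}$ and update
$$p_i\leftarrow(1-\xi)p_i+\xi\Big((1-3\varepsilon)\,p_i\frac{|\bar r_i|}{\mu}+\frac\varepsilon m\Big),\qquad i=1,\dots,m. \tag{4.1}$$

**end repeat**

---

**Remark 4.1.** Beyond the residual and the projection, which the GK algorithm also needs, an iteration costs $O(m)$ operations. If the algorithm stops with $r=0$, all later iterates are understood to be $x^\dagger$.

**Theorem 4.2.** *For every $x^0\in\mathscr R$ and $k\ge0$, Algorithm 4.1 satisfies*
$$\|x^{k+1}-x^\dagger\|^2\le1.02\Big(1-\frac{2(1-6\varepsilon)^2\sigma^2}{1+\Gamma\sigma^2}\Big)^k\|x^0-x^\dagger\|^2. \tag{4.2}$$
*In particular, if $\sigma^2\le\varepsilon/\Gamma$, then*
$$\|x^{k+1}-x^\dagger\|^2\le1.02\big(1-(2-26\varepsilon)\sigma^2\big)^k\|x^0-x^\dagger\|^2. \tag{4.3}$$

The proof rests on the following estimates for one stage.

**Lemma 4.3.** *Suppose that a completed stage starts with*
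$$p_i\ge\varepsilon/m\ \text{ for all } i,\qquad \sum_ip_i\le1-\varepsilon. \tag{4.4}$$
*Number its errors $e^0,\dots,e^T$, and put $u=T^{-1}\sum_{t<T}e^t$, so that $\bar r=\bar Au$. Then $\mu>0$ and*
$$\|\bar r\|_p\le(1+\varepsilon)\mu,\qquad \|\bar r\|_\infty\le3K\mu,\qquad \|u\|^2\ge E_T-\Delta. \tag{4.5}$$
*Furthermore, the update (4.1) preserves (4.4).*

*Proof.* Let $r^t,w^t,h^t$ be the values at the start of iteration $t$ of the stage, and put $\nu_t=\|r^t\|_{w^t}^2>0$. Each weight is nondecreasing, and their sum grows by $\varepsilon/T$ per iteration. Hence
$$w_i^t\ge p_i\ge\varepsilon/m,\qquad \sum_iw_i^t\le1,\qquad 0\le t\le T. \tag{4.6}$$

*The discrepancy.* The current iterate results from a projection, so some entry of $r^t$ is zero. The maximum of $r_i^2+2g_ir_i$ is therefore nonnegative. By (4.6), it is at least the $w^t$-weighted sum of these numbers:
$$\phi_t^2+2g_{i_t}\phi_t\ge\nu_t+2\langle g,w^t\circ r^t\rangle .$$
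Since $\|g\|^2-2\langle g,w^t\circ r^t\rangle\le\|g-w^t\circ r^t\|^2=\|h^t\|^2$, we get
$$\|h^{t+1}\|^2=\|g\|^2-2g_{i_t}\phi_t+\phi_t^2\le\|h^t\|^2-\nu_t+2\phi_t^2 .$$
Summation gives
$$\|h^t\|^2\le2\Delta\quad(0\le t\le T),\qquad \sum_{t<T}\nu_t\le2\Delta. \tag{4.7}$$
In particular, $\mu>0$.

Put $\zeta_t=\nu_t+4\sqrt{2\Delta}\,\|r^t\|$. By (4.6), $\|r^t\|^2\le m\nu_t/\varepsilon$. Using (4.7), the Cauchy–Schwarz inequality, and $\sqrt{Tm/\varepsilon}=\varepsilon^2T/20\ge1$, we find
$$B:=\sum_{t<T}\zeta_t\le2\Delta+8\Delta\sqrt{Tm/\varepsilon}\le\tfrac12\varepsilon^2T\Delta. \tag{4.8}$$

*An inequality on intervals.* Let $W\subset\{0,\dots,T-1\}$ be an interval with first element $s$. For $t\in W$, (2.1) and the update of $h$ give
$$e^s-e^t=\bar A^\top\Big(\sum_{l=s}^{t-1}w^l\circ r^l+h^s-h^t\Big).$$
Take the inner product with $2e^t$. By (4.7), $2|\langle h^s-h^t,r^t\rangle|\le4\sqrt{2\Delta}\,\|r^t\|$, so
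$$2\langle e^s-e^t,e^t\rangle+\zeta_t\ge2\Big\langle\sum_{l=s}^{t-1}w^l\circ r^l,\,r^t\Big\rangle+\nu_t .$$
Sum over $t\in W$ and apply Lemma 2.2 in each coordinate. Since $w_i^s\ge p_i$, this yields
$$\Big\|\sum_{t\in W}r^t\Big\|_p^2\le\sum_{t\in W}\big(2\langle e^s-e^t,e^t\rangle+\zeta_t\big). \tag{4.9}$$

*The first estimate in (4.5).* Let $L=\varepsilon T$, which is an integer. Consider the $T+L-1$ intervals
$$W_a=\{a,\dots,a+L-1\}\cap\{0,\dots,T-1\},\qquad 1-L\le a\le T-1.$$
Each $t$ belongs to exactly $L$ of them. Sum (4.9) over these intervals, using
$$2\langle e^s-e^t,e^t\rangle\le E_s-E_t=\sum_{l=s}^{t-1}\phi_l^2 .$$
The term $\phi_l^2$ occurs only for intervals $W_a$ containing $l$, and then at most $a+L-1-l$ times. Its total multiplicity is at most $0+1+\dots+(L-1)\le L^2/2$. Together with (4.8), this gives
$$\sum_a\Big\|\sum_{t\in W_a}r^t\Big\|_p^2\le\frac{L^2\Delta}2+LB\le(1+\varepsilon)\frac{L^2\Delta}2 .$$
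The vectors inside the norms add up to $LT\bar r$, and there are at most $(1+\varepsilon)T$ of them. By the Cauchy–Schwarz inequality,
$$L^2T^2\|\bar r\|_p^2\le(1+\varepsilon)^2TL^2\Delta/2,$$
that is, $\|\bar r\|_p\le(1+\varepsilon)\mu$.

*The second estimate.* We have $w_i^{t+1}=w_i^t(1+y_t)$, where $y_t=\varepsilon(r_i^t)^2/(T\nu_t)\le m/T\le1$. Since $y\le2\ln(1+y)$ on $[0,1]$, (4.6) implies $\sum_ty_t\le2\ln(m/\varepsilon)$. Therefore
$$(T\bar r_i)^2\le\Big(\sum_t\nu_t\Big)\Big(\sum_t\frac{(r_i^t)^2}{\nu_t}\Big)\le2\Delta\cdot2TK^2 .$$
Thus $\bar r_i^2\le8K^2\mu^2$.

*The third estimate.* With $W=\{s,\dots,T-1\}$, (4.9) gives $2\sum_{t>s}\langle e^s-e^t,e^t\rangle\ge-B$. Hence, with all indices below $T$,
$$T^2\|u\|^2=\sum_tE_t+2\sum_{s<t}\big(E_t+\langle e^s-e^t,e^t\rangle\big)\ge T^2E_T-TB\ge T^2(E_T-\Delta).$$

Finally, (4.1) clearly preserves $p_i\ge\varepsilon/m$. Since $\sum_ip_i|\bar r_i|\le\|\bar r\|_p\le(1+\varepsilon)\mu$, the new weights have sum at most
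$$(1-\xi)(1-\varepsilon)+\xi\big((1-3\varepsilon)(1+\varepsilon)+\varepsilon\big)\le1-\varepsilon.\qquad\square$$

*Proof of Theorem 4.2.* By induction, Lemma 4.3 applies to every completed stage. Let $J=\lceil3K^3/\varepsilon\rceil$ and $N=JT$. Since $J\le4K^3/\varepsilon$, we have
$$\ln(m/\varepsilon)\le\varepsilon\xi J,\qquad 10KN\le\Gamma. \tag{4.10}$$
Consider $J$ consecutive completed stages, with associated quantities $u^j,\bar r^j,\mu_j$. Let $E$ be the squared error at their start, and let $D=2T\sum_j\mu_j^2$ be its total decrease.

Fix a row $i$ and put $y_j=(1-3\varepsilon)|\bar r_i^j|/\mu_j$. By (4.5), $\xi y_j\le\varepsilon$. Stage $j$ multiplies $p_i$ by at least $(1-\xi)(1+\xi y_j)$, and
$$\ln\big((1-\xi)(1+\xi y_j)\big)\ge-(1+\varepsilon)\xi+\frac{\xi y_j}{1+\varepsilon}.$$
By (4.4), the total increase of $\ln p_i$ is at most $\ln(m/\varepsilon)$. Summing over $j$ and using (4.10), we obtain
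$$\sum_{j=1}^J\frac{|\bar r_i^j|}{\mu_j}\le\frac{(1+\varepsilon)(1+2\varepsilon)}{1-3\varepsilon}J\le\frac J{1-6\varepsilon}. \tag{4.11}$$

Let $\hat\mu=J/\sum_j\mu_j^{-1}$ and $z=(\hat\mu/J)\sum_ju^j/\mu_j$. Then $z\in\mathscr R$ is a convex combination of the errors in these stages, and (4.11) gives
$$\sigma\|z\|\le\|\bar Az\|_\infty\le\hat\mu/(1-6\varepsilon).$$
The harmonic mean is at most the quadratic mean, so $\hat\mu^2\le D/(2N)$. Consequently,
$$D\ge2(1-6\varepsilon)^2N\sigma^2\|z\|^2. \tag{4.12}$$

It remains to bound $\|z\|$ from below. Choose $j$ with $\mu_j^2\le D/(2N)$, and put $v=u^j$. For any two errors $e^s,e^t$ in these stages, (2.1) and (4.5) give
$$|\langle v,e^s-e^t\rangle|\le\|\bar Av\|_\infty\sum_l|\phi_l|\le3K\sqrt{\frac D{2N}}\sqrt{ND}=\frac{3KD}{\sqrt2},$$
where the sum runs over the $N$ iterations. Both $z$ and $v$ are convex combinations of these errors, so $|\langle v,z-v\rangle|$ obeys the same bound. The last estimate in (4.5) gives $\|v\|^2\ge E-2D$. Since $K>11$,
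$$\|z\|^2\ge\|v\|^2+2\langle v,z-v\rangle\ge E-(2+3\sqrt2K)D\ge E-5KD .$$
Substituting into (4.12) and using (4.10), we conclude that
$$D\ge N\eta E,\qquad \eta=\frac{2(1-6\varepsilon)^2\sigma^2}{1+\Gamma\sigma^2}.$$

Thus every block of $J$ stages multiplies the squared error by at most $1-N\eta$, where $N\eta\le2N/\Gamma\le1/(5K)<1/55$. This also holds if the solution is reached within the block. Monotonicity of $E_k$ and Bernoulli's inequality now give
$$E_{k+1}\le(1-N\eta)^{\lfloor k/N\rfloor}E_0\le\frac{(1-\eta)^k}{1-N\eta}E_0\le\frac{55}{54}(1-\eta)^kE_0 .$$
This proves (4.2). If $\Gamma\sigma^2\le\varepsilon$, then $\eta\ge2(1-12\varepsilon)(1-\varepsilon)\sigma^2\ge(2-26\varepsilon)\sigma^2$, which proves (4.3). $\square$

One need not know in advance whether $\sigma$ is small. Put $\delta=\varepsilon/\Gamma$ and run the GK algorithm. Let $k_0$ be the first index such that
$$\phi_s^2\le\delta\sum_{l=s}^{k_0}\phi_l^2\quad\text{for some } s\le k_0, \tag{4.13}$$
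with $k_0=\infty$ if there is none. If $k_0<\infty$, regard iteration $k_0$ as Step 0 and continue with Algorithm 4.1.

**Corollary 4.4.** *For every system (1.1), every $x^0\in\mathscr R$, and every $k\ge0$, this safeguarded algorithm satisfies $E_{k+1}\le1.02(1-\sigma^2)^kE_0$. If $\sigma^2\le\varepsilon/(4\Gamma)$, it also satisfies*
$$E_{k+1}\le2.04\big(1-(2-26\varepsilon)\sigma^2\big)^kE_0 .$$

*Proof.* If $k_0<\infty$ and $E_{k_0}>0$, then (4.13) gives $\sigma^2E_s\le\phi_s^2\le\delta E_s$. Hence $\sigma^2\le\delta$, and (4.3) applies from $x^{k_0}$ onward. Since $2-26\varepsilon>1$, the first assertion follows from (1.3).

Now let $\sigma^2\le\delta/4$. Because $(1-\sigma^2)^2\le1-(2-26\varepsilon)\sigma^2$, it suffices to prove $E_k\le2(1-\sigma^2)^{2k}E_0$ for finite $k\le k_0$ with $E_k>0$. Let $q\le k$ be the first index with $E_q\le2E_k$. For $s<q$, the minimality of $k_0$ gives
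$$\phi_s^2>\delta(E_s-E_k)>\delta E_s/2\ge2\sigma^2E_s .$$
Hence $E_q\le(1-\sigma^2)^{2q}E_0$. Also, $E_k/E_q\ge1/2$, so (1.3) yields
$$E_k/E_q\le2(E_k/E_q)^2\le2(1-\sigma^2)^{2(k-q)}.$$
Multiplying the two estimates finishes the proof. $\square$

**Remark 4.5.** The exponent in (4.3) is $2-26\varepsilon$ times that in (1.3). Since $\sigma^2\ge\frac{m-1}m\lambda_{\min}/\alpha_F(A)$, it also exceeds the exponent in (1.2) when $m\ge3$ and $\varepsilon<1/52$. These are comparisons of guarantees. On a particular system, the GK algorithm may be faster than its bound and faster than Algorithm 4.1.

## 5. Examples

We compare the selection rules on three systems by exact calculation. In each of them $b=0$.

**Example 5.1.** *The GK algorithm does not satisfy (4.3).* For $0<\varphi\le\pi/8$, let $A$ have the four unit rows
$$(\sin\varphi,\ \pm\cos\varphi,\ 0),\qquad(\sin2\varphi,\ 0,\ \pm\cos2\varphi).$$
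At $x^0=(\cos\varphi,\sin\varphi,0)^\top$, the residual is $\sin2\varphi\,(1,0,\cos\varphi,\cos\varphi)^\top$. The GK algorithm selects the first row and gives $x^1=\cos2\varphi\,(\cos\varphi,-\sin\varphi,0)^\top$. By symmetry it alternates between the first two rows, so
$$E_k=(1-\sin^22\varphi)^k .$$

If $\|Ax\|_\infty\le1$, then $|x_1|\le1/\sin2\varphi$ and $|x_2|,|x_3|\le\sqrt2$. Together with the test vector $(1,0,0)^\top$, this gives
$$\sin^{-2}2\varphi\le\sigma^{-2}\le\sin^{-2}2\varphi+4 .$$
Hence the actual exponent of the GK algorithm is $(1+o(1))\sigma^2$ as $\varphi\to0$. For small $\varphi$, Algorithm 4.1 has exponent at least $(2-26\varepsilon)\sigma^2$ on the same system.

**Example 5.2.** *No fixed sampling distribution matches (4.3).* Draw the rows independently from any distribution $q$, and let $\lambda_q$ be the least eigenvalue of $M_q=\sum_iq_ia_ia_i^\top$ on $\mathscr R$. Then $\lambda_q\le\sigma^2$. Since $\mathbb E[e^k]=(I-M_q)^ke^0$, a suitable start gives $\mathbb E[E_k]\ge(1-\lambda_q)^{2k}E_0$. The exponent is therefore at most $2\lambda_q\le2\sigma^2$ on every system.

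Now choose finitely many unit vectors $y_j\in\mathbb R^{n-1}$ with $\max_j|\langle y_j,y\rangle|\ge\|y\|/2$ for all $y$. For $0<\tau\le1/2$, take the rows $(\tau y_j^\top,\pm\sqrt{1-\tau^2})$. Then $\tau/2\le\sigma\le\tau$, so (4.3) applies for small $\tau$. The leading block of $M_q$ of order $n-1$ has trace $\tau^2$. Hence every $q$ has exponent at most $8\sigma^2/(n-1)$.

**Example 5.3.** *No selection rule can guarantee an exponent above $4\sigma^2$.* For the two rows $(\sin\varphi,\pm\cos\varphi)$ with $0<\varphi\le\pi/8$, we have $\sigma=\sin\varphi$. Start on one of the two lines. Every projection then multiplies the squared error by $1$ or by $\cos^22\varphi\ge1-4\sigma^2$.

## 6. Concluding Remark

We determined the mean-square exponent of the MRK algorithm to first order for small $\kappa$. We also showed that, for small $\sigma$, a change in the selection rule alone nearly doubles the guaranteed exponent $\sigma^2$ of greedy projections. The constants in $T$ and $\Gamma$ are large and have not been optimized, and we make no claim about practical running time. By Theorem 4.2 and Example 5.3, the best constant that a selection rule can guarantee in front of $\sigma^2$, as $\sigma\to0$ with $m$ fixed, lies between $2$ and $4$. We leave its exact value open.
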